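# Fair Optimal Stopping for Matching with Mediator: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of [Liu, 2017], in which a mediator maximizes the reward rate of a sequential matching process while each group of agents has a bound on its expected delay. The main theorem of that paper says that, under tight bounds, the optimal thresholds solve a system of proportionality equations. As printed the theorem is false, and we give a two-group counterexample. We prove a corrected version, with an explicit condition that is necessary and sufficient for the proportionality equations to hold at the optimum. Optimality follows from one pathwise inequality and Wald's identity. A one-dimensional intermediate value argument then gives the unique optimal policy for every feasible set of bounds.

## 1 INTRODUCTION

A mediator observes a stream of matching opportunities, each carrying a reward and belonging to one of several groups. Accepting an opportunity takes time, and so does waiting for the next. Without constraints, the best policy accepts exactly the rewards above one common threshold. This can leave some groups waiting too long.

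[Liu, 2017] therefore imposes a bound on each group's expected delay. Theorem 4.3 there, the main result, treats tight bounds. It asserts that a group's optimal acceptance probability is inversely proportional to the product of its arrival probability and its bound, and that one linear equation fixes the remaining degree of freedom. Theorem 4.4 there reduces loose bounds to tight ones. The argument uses a surrogate objective, a Lagrange relaxation, the optimality equation of optimal stopping, and the KKT conditions.

### 1.1 OUR RESULTS AND CONTRIBUTIONS

(1) We do not prove the printed theorem, because it is false. It fails both for the reward rate and for the surrogate objective, and so does its companion for loose bounds (Section 5.1).

(2) For the reward rate, we prove its conclusion, with a corrected constant, on exactly those instances where some constant makes the conclusion true (Theorem 4.2).

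(3) We solve all remaining feasible instances, tight or loose (Theorem 4.3).

Our results allow each group its own reward distribution. They give optimality and uniqueness among all randomized, history-dependent stopping rules. The proofs invoke no theorem of optimal stopping or convex duality. We do not treat the reward-constrained variant of the problem.

### 1.2 RELATED WORKS

The unconstrained problem is classical [Ferguson, 2006, Zheng et al., 2009]. A single constraint on the expected stopping time is studied in [Kennedy, 1982], and delay constraints in scheduling in [Tan et al., 2010]. We know of no other proof or correction of the theorem of [Liu, 2017].

Two ideas below are borrowed. The first is the bound $r\le x+(r-x)^+$, which is standard in prophet inequalities [Samuel-Cahn, 1984] and admission control (e.g., Lemma 13 of [Shen et al., 2026]). The second is to certify a fair policy by group offsets that vanish on slack constraints. This is weak duality, as used for fair wireless scheduling in [X. Liu et al., 2001, 2003] and [Shahsavari et al., 2018]. The last work obtains its offsets through the Poincaré–Miranda theorem. In our setting one scalar parameter suffices.

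Section 2 sets up the model and Section 3 proves the key lemma. Section 4 contains the theorems and their proofs. Section 5 gives examples, including the counterexample.

## 2 PRELIMINARIES

Let $\mathcal U=\{1,\dots,M\}$ be the set of groups. Opportunities are IID triples $(t_n,I_n,R_n)$:

- The inter-arrival time $t_n\ge0$ has mean $\tau\in(0,\infty)$.
- The group $I_n$ equals $i$ with probability $p_i>0$.
- Given $I_n=i$, the reward $R_n\ge 0$ has CDF $F_i$ and finite mean.

The formulas of [Liu, 2017] use a common CDF $F_i=F$ and treat it as continuous and invertible. Accordingly, we assume that each $F_i$ is continuous and has an interval as its support. Then $F_i^{-1}$ is continuous and increasing on $[0,1)$, with $F_i^{-1}(0)$ the left end of the support. Write $\bar F_i=1-F_i$.

A *policy* is a possibly randomized stopping time $N\ge1$, restarted after each match. We take $\mathbb E[N]<\infty$, since otherwise all expected delays are infinite. A match takes one time unit, so a cycle lasts $T_N=1+\sum_{n\le N}t_n$.

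Let $Z_n$ be a fixed non-negative function of the $n$-th triple. Since $Z_n$ is independent of the event $\{N\ge n\}$, we have Wald's identity

$$\mathbb E\Big[\sum_{n\le N}Z_n\Big]=\sum_{n\ge1}\mathbb P(N\ge n)\,\mathbb E[Z_1]=\mathbb E[N]\,\mathbb E[Z_1].$$

The reward rate, and the expected delay until a match for group $i$, are

$$J(N)=\frac{\mathbb E[R_N]}{\mathbb E[T_N]},\qquad D_i(N)=\frac{\mathbb E[T_N]}{\mathbb P(I_N=i)}.$$

The second formula is Wald's identity over a geometric number of cycles. We use the convention $1/0=\infty$. From $\sum_i1/D_i(N)=1/\mathbb E[T_N]$ and $\mathbb E[T_N]=1+\tau\mathbb E[N]$ we get

$$\frac{\tau\,\mathbb E[N]}{\mathbb E[T_N]}=1-\sum_i\frac1{D_i(N)}.\tag{1}$$

For $\mathbf x\in\mathbb R^M$, the threshold policy is $N_{\mathbf x}=\min\{n:R_n\ge x_{I_n}\}$. A negative threshold has the same effect as the threshold $0$. Since $N_{\mathbf x}$ is geometric, its delays are

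$$D_i(\mathbf x)=\frac{S(\mathbf x)}{p_i\bar F_i(x_i)},\qquad S(\mathbf x):=\tau+\sum_jp_j\bar F_j(x_j).\tag{2}$$

### 2.1 THE UN-CONSTRAINED THRESHOLD

Define

$$\theta(\mathbf x):=\frac1\tau\,\mathbb E\big[(R_1-x_{I_1})^+\big].$$

This function is non-negative, continuous and non-increasing in each coordinate. It tends to $\infty$ when any one coordinate tends to $-\infty$.

Let $x^*>0$ be the unique solution of $\theta(x^*\mathbf 1)=x^*$, which is the classical unconstrained threshold. The mean cycle length of $N_{x^*\mathbf 1}$ is

$$\nu^*:=1+\tau/\mathbb P(R_1\ge x^*).$$

This is the critical value $\nu^*$ of [Liu, 2017].

## 3 FAIR SEQUENTIAL MATCHING

### 3.1 THE PROBLEM AND THE PRINTED THEOREM

Given bounds $\nu_i\in(0,\infty)$, the fair matching problem is

$$\text{(FD)}\qquad \max_N\ J(N)\quad\text{s.t.}\quad D_i(N)\le\nu_i,\ \ \forall i\in\mathcal U.$$

Put $\nu_{\mathcal U}=(\sum_i1/\nu_i)^{-1}$ and $m=\min_ip_i\nu_i$.

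Theorem 4.3 of [Liu, 2017] asserts the following for a common CDF $F$. If $\nu_{\mathcal U}<\nu^*$, there is a computable constant $c$ such that the optimal thresholds are given by

$$p_i\nu_i\bar F_i(x_i)=p_j\nu_j\bar F_j(x_j),\quad\forall i,j,\tag{3}$$

$$\sum_ip_ix_i=c,\tag{4}$$

provided that

$$\sum_jp_jF_j^{-1}\Big(1-\frac m{p_j\nu_j}\Big)\le c.\tag{5}$$

The theorem is phrased for a program (PD), which that paper presents as equivalent to (FD). It maximizes the surrogate

$$\Phi(\mathbf x)=\mathbb E[R_{N_{\mathbf x}}]-\Big(\sum_ip_ix_i\Big)\mathbb E[T_{N_{\mathbf x}}]$$

over $\mathbf x\ge0$ under the same constraints. Section 5.1 shows that the two programs are not equivalent and that the assertion fails for both. Our positive results concern (FD), the mediator's actual problem.

### 3.2 A CERTIFICATE OF OPTIMALITY

Say that $\mathbf x$ is *capped at $t$* if, for every $i$,

$$x_i\le t\quad\text{and}\quad D_i(\mathbf x)\le\nu_i,\quad\text{with equality in at least one of the two.}$$

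Call $\mathbf x$ a *certificate* if it is capped at $\theta(\mathbf x)$.

**Lemma 3.1.** *If $\mathbf x$ is a certificate, then $N_{\mathbf x}$ is the almost surely unique solution of (FD). Its rate is $\theta-\sum_i(\theta-x_i)/\nu_i$, where $\theta=\theta(\mathbf x)$.*

*Proof.* Let $N$ be any feasible policy. On every sample path,

$$R_N-x_{I_N}\le\sum_{n\le N}(R_n-x_{I_n})^+.$$

Ties $R_n=x_{I_n}$ have probability zero, so equality holds almost surely if and only if $N=N_{\mathbf x}$ almost surely. By Wald's identity the right side has mean $\tau\theta\,\mathbb E[N]$. Taking expectations, dividing by $\mathbb E[T_N]$ and using (1) gives

$$J(N)\ \le\ \theta-\sum_i\frac{\theta-x_i}{D_i(N)}\ \le\ \theta-\sum_i\frac{\theta-x_i}{\nu_i}.$$

The second step uses $x_i\le\theta$ and $D_i(N)\le\nu_i$. For the feasible policy $N_{\mathbf x}$ it is also an equality, since each $i$ has $x_i=\theta$ or $D_i(\mathbf x)=\nu_i$. $\square$

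## 4 FAIR OPTIMAL MATCHING

### 4.1 WHEN IS FAIRNESS ACHIEVABLE?

**Lemma 4.1.** *(FD) is feasible if and only if $m(1-1/\nu_{\mathcal U})\ge\tau$. In that case, set*

$$S_0=\frac{\tau}{1-1/\nu_{\mathcal U}}\in(0,m],\qquad x_i^\circ=F_i^{-1}\Big(1-\frac{S_0}{p_i\nu_i}\Big).$$

*Then $S(\mathbf x^\circ)=S_0$ and $D_i(\mathbf x^\circ)=\nu_i$ for all $i$.*

*Proof.* Wald's identity for $Z_n=\mathbf 1\{I_n=i\}$ gives $\mathbb P(I_N=i)\le p_i\mathbb E[N]$. By (1), a feasible $N$ therefore satisfies

$$\frac1{\nu_i}\le\frac1{D_i(N)}\le\frac{p_i\,\mathbb E[N]}{\mathbb E[T_N]}\le\frac{p_i}\tau\Big(1-\frac1{\nu_{\mathcal U}}\Big)$$

for every $i$, which is the stated condition. Conversely, the condition makes $\mathbf x^\circ$ well defined, with $p_i\bar F_i(x_i^\circ)=S_0/\nu_i$. Hence $S(\mathbf x^\circ)=\tau+S_0/\nu_{\mathcal U}=S_0$, and (2) gives $D_i(\mathbf x^\circ)=\nu_i$. $\square$

### 4.2 RESULTS

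**When constraints are tight.** The corrected main theorem is as follows.

**Theorem 4.2.** *Let (FD) be feasible and $\nu_{\mathcal U}<\nu^*$. Consider the condition*

$$\max_ix_i^\circ\le\theta(\mathbf x^\circ)\qquad\text{or}\qquad S_0=m.\tag{6}$$

*(a) If (6) holds, put $c=\sum_ip_ix_i^\circ$. Then (5) holds, $\mathbf x^\circ$ solves (3)–(4), and every solution of (3)–(4) defines the unique optimal policy.*

*(b) If (6) fails, no thresholds satisfying (3) are optimal.*

**For arbitrary constraints.** The next theorem covers case (b) and the loose case $\nu_{\mathcal U}\ge\nu^*$ together.

**Theorem 4.3.** *Whenever (FD) is feasible, a certificate $\mathbf x$ exists, and $N_{\mathbf x}$ is the unique optimal policy. With $\theta=\theta(\mathbf x)$, the thresholds satisfy (3) for the tightened bounds*

$$\tilde\nu_i=\min\Big\{\nu_i,\ \frac{S(\mathbf x)}{p_i\bar F_i(\theta)}\Big\}.$$

Thus the groups share one threshold $\theta$, except that a group's threshold is lowered when necessary, and just far enough to meet its bound.

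### 4.3 PROOFS

One observation handles the boundary case in which some group must always be accepted.

**(Boundary step)** *If $\mathbf x$ is capped at $t>\theta(\mathbf x)$ and $S(\mathbf x)=m$, then some certificate defines the same policy.*

Choose $k$ with $p_k\nu_k=m$. Then $D_k(\mathbf x)=\nu_k/\bar F_k(x_k)\le\nu_k$ forces $\bar F_k(x_k)=1$ and $D_k(\mathbf x)=\nu_k$. Decreasing $x_k$ therefore leaves the policy unchanged and keeps $\mathbf x$ capped at $t$. Decrease it until $\theta(\mathbf x)=t$.

**(Theorem 4.2(a))** By Lemma 4.1, $\mathbf x^\circ$ is capped at every $t\ge\max_ix_i^\circ$. Under (6), either it is a certificate or the boundary step applies. By Lemma 3.1, $N_{\mathbf x^\circ}$ is the unique optimal policy.

By definition $\mathbf x^\circ$ solves (3)–(4), and (5) follows from $S_0\le m$. Let $\mathbf x$ be any solution, and let $s$ be the common value in (3). If $s<S_0$, then $x_i>x_i^\circ$ for all $i$. If $s>S_0$, then $x_i<x_i^\circ$ for all $i$. Both contradict (4), so $s=S_0$ and $N_{\mathbf x}=N_{\mathbf x^\circ}$ almost surely. $\square$

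**(Theorem 4.3)** If $S_0=m$, the preceding argument gives a certificate, as it did not use $\nu_{\mathcal U}<\nu^*$. Suppose $S_0<m$. For $t\ge0$, let $s(t)$ solve

$$s=\tau+\sum_i\max\big\{p_i\bar F_i(t),\ s/\nu_i\big\}.\tag{7}$$

The right side is a contraction in $s$, with constant $1/\nu_{\mathcal U}<1$. It is continuous and non-increasing in $t$. So $s(t)$ is well defined, continuous and non-increasing, and $s(t)\to S_0$ as $t\to\infty$.

Let $t_0$ be the least $t\ge0$ with $s(t)\le m$. For $t\ge t_0$, put

$$x_i(t)=\min\Big\{t,\ F_i^{-1}\Big(1-\frac{s(t)}{p_i\nu_i}\Big)\Big\}.\tag{8}$$

Then $p_i\bar F_i(x_i(t))$ is the $i$-th maximum in (7). Hence $S(\mathbf x(t))=s(t)$, and (2) shows that $\mathbf x(t)$ is capped at $t$.

Each $x_i(t)$ is continuous and non-decreasing, so $\theta(\mathbf x(t))-t$ decreases continuously to $-\infty$. If it is non-negative at $t_0$, it has a zero, which gives a certificate. Otherwise $t_0>\theta(\mathbf x(t_0))\ge0$. Minimality of $t_0$ then gives $s(t_0)=m$, and the boundary step gives a certificate.

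Lemma 3.1 now yields optimality and uniqueness. By (2), any certificate satisfies $p_i\bar F_i(x_i)=\max\{p_i\bar F_i(\theta),S(\mathbf x)/\nu_i\}$. This says that $p_i\tilde\nu_i\bar F_i(x_i)=S(\mathbf x)$ for all $i$. $\square$

**(Theorem 4.2(b))** Suppose that some optimal thresholds satisfy (3). By (2), the optimal policy then has the same ratio $D_i/\nu_i$ for every group. Let $\mathbf x$ be a certificate for this policy.

If the common ratio were below $1$, every $x_i$ would equal $\theta(\mathbf x)$, so $\mathbf x=x^*\mathbf 1$. This would give $1/\nu^*=\sum_i1/D_i(\mathbf x)>1/\nu_{\mathcal U}$, contrary to $\nu_{\mathcal U}<\nu^*$.

So the ratio is $1$, that is, $p_i\bar F_i(x_i)=S(\mathbf x)/\nu_i$ for all $i$. Summing over $i$ gives $S(\mathbf x)=S_0$. If $S_0<m$, every $\bar F_i(x_i)$ lies in $(0,1)$. Then $\mathbf x=\mathbf x^\circ$, and so $\max_ix_i^\circ\le\theta(\mathbf x^\circ)$. Thus (6) holds. $\square$

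## 5 COMPUTATION AND EXAMPLES

Under (6), the solution $\mathbf x^\circ$ is explicit. In general, $t_0$ and the cap $t$ in (8) can be found by bisection.

**Exponential rewards.** If $F_i(x)=1-e^{-\rho x}$ for all $i$, then

$$x_i^\circ=\frac1\rho\log\frac{p_i\nu_i}{S_0},\qquad\theta(\mathbf x^\circ)=\frac1{\rho(\nu_{\mathcal U}-1)}.$$

The first alternative in (6) becomes $\max_ip_i\nu_i\le S_0\,e^{1/(\nu_{\mathcal U}-1)}$.

**Balanced bounds.** Take a common $F$ and $1+\tau\le\nu_{\mathcal U}<\nu^*$. The constant derived in the supplement of [Liu, 2017] is

$$c_L=\frac z{\nu_{\mathcal U}}+\Big(1-\frac1{\nu_{\mathcal U}}\Big)\theta(z\mathbf 1),\qquad z=F^{-1}\Big(1-\frac\tau{\nu_{\mathcal U}-1}\Big).$$

Here $z<x^*$, so $z<\theta(z\mathbf 1)$. If all the products $p_i\nu_i$ are equal, then $\mathbf x^\circ=z\mathbf 1$. So (6) holds for these bounds and, by continuity, for all nearby feasible bounds.

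In the balanced case, Lemma 3.1 identifies $c_L$ as the optimal *rate*. It strictly exceeds the optimal *threshold* $z$. The constant in (4) therefore needs correcting even when (3) is right.

### 5.1 A COUNTEREXAMPLE TO THE PRINTED STATEMENTS

Take two groups with $p_1=p_2=1/2$, $\tau=1$, rewards uniform on $[0,1]$, and $\nu_1=4$. For $\mathbf x\in[0,1]^2$,

$$\theta(\mathbf x)=\frac{(1-x_1)^2+(1-x_2)^2}4.$$

Hence $x^*=2-\sqrt3$ and $\nu^*=(3+\sqrt3)/2\approx2.366$.

Let $u=1-2/\sqrt5$, a root of $5u^2-10u+1=0$, and let $\hat{\mathbf x}=(u,3u)$. Substitution gives

$$\theta(\hat{\mathbf x})=3u,\qquad S(\hat{\mathbf x})=2-2u,\qquad D_1(\hat{\mathbf x})=4,\qquad D_2(\hat{\mathbf x})=3+\sqrt5.$$

So $\hat{\mathbf x}$ is a certificate for every $\nu_2\ge3+\sqrt5\approx5.236$. For all such $\nu_2$, the unique optimum of (FD) has

$$\bar F(x_1)/\bar F(x_2)=(3+\sqrt5)/4\approx1.309.$$

Now consider (PD), and write $\bar x=(x_1+x_2)/2$. Any feasible $\mathbf x$ lies in $[0,1)^2$ and satisfies

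$$\mathbb E[R_{N_{\mathbf x}}]\le\frac{1+\max_ix_i}2\le\frac12+\bar x,\qquad\mathbb E[T_{N_{\mathbf x}}]\ge2.$$

Thus $\Phi(\mathbf x)\le1/2-\bar x$. The point $\mathbf x=\mathbf 0$ has both delays equal to $4$, and $\Phi(\mathbf 0)=1/2$. For the same values of $\nu_2$ it is therefore the unique optimum of (PD), and it has $\bar F(x_1)/\bar F(x_2)=1$.

**Tight bounds.** Let $\nu_2=11/2$, so that $\nu_{\mathcal U}=44/19<\nu^*$. The left side of (5) is $3/22$ and $c_L=589/2200$, so all printed hypotheses hold. But (3) requires $\bar F(x_1)/\bar F(x_2)=11/8$, which neither optimum satisfies.

Changing $c$ cannot repair (3). It can only make the theorem vacuous by violating (5). The earlier proof obtains (3) by passing from a positive weighted sum of multipliers to the positivity of every multiplier. Here the second group's constraint is slack.

**Loose bounds.** Let $\nu_2=6$, so that $\nu_{\mathcal U}=12/5>\nu^*$. Theorem 4.4 of [Liu, 2017] applies (3)–(5) to bounds $\tilde\nu\le\nu$ with $\sum_i1/\tilde\nu_i=1/(\nu^*-\epsilon)$, chosen to minimize the left side of (5).

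For small $\epsilon$ this choice has $\tilde\nu_1=4$. As $\epsilon\to0$, the two sides of (5) tend to approximately $0.155$ and $0.268$, so (5) holds. The ratio required by (3) tends to $\nu^*/(4-\nu^*)\approx1.448$, which again matches neither optimum.

## 6 CONCLUSION

Under tight delay bounds, the proportional rule of [Liu, 2017], with the corrected constant, is optimal exactly when (6) holds. In every feasible instance, the optimal policy uses a common threshold and lowers it only for groups whose bounds require it. Both statements rest on the pathwise inequality in Lemma 3.1.
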